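# Learning Distributions up to the Boundary: Sharp Minimax Constants for Hellinger and Other $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

When all probabilities are bounded away from zero, the minimax risk of learning a distribution on $k$ symbols from $n$ samples under a smooth $f$-divergence is asymptotic to $(k-1)f''(1)/(2n)$. On the whole simplex this formula is known for the Kullback–Leibler and $\chi^2$ losses, while the general case, including Hellinger loss, has remained open. This paper shows that for every smooth divergence satisfying a mild growth condition, and every $k=o(n)$, the sharp constant is the minimax risk of estimating a single Poisson mean. Explicit estimators then show that the interior formula holds on the whole simplex for the Hellinger, Jensen–Shannon and Le Cam losses, and for every power divergence of order at least one. In particular, the minimax squared Hellinger risk is $(1+o(1))(k-1)/(4n)$. The formula is nevertheless false in general: the constant is strictly larger for reverse Kullback–Leibler loss and for power divergences of small order.

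## 1 Introduction

For an unknown distribution $p$ on $k$ symbols, let $\hat p$ be an estimate computed from $n$ independent samples, and let $r^f_{k,n}$ be the smallest achievable worst-case value of $\mathbb E D_f(p\|\hat p)$. For the usual smooth divergences this risk has order $k/n$. Its leading constant determines how many samples an optimal learner needs.

Braess and Sauer [2] found this constant for Kullback–Leibler (KL) loss. Kamath, Orlitsky, Pichapati and Suresh [3] took up the question for general losses. They settled $\chi^2$ loss. For all sufficiently smooth $f$ and fixed $k$, they also obtained the risk

$$
(1+o(1))\,\frac{(k-1)f''(1)}{2n}, \tag{1}
$$

provided every $p_i$ is at least a fixed positive number.

That restriction, however, removes all symbols whose expected count stays bounded. For such symbols the loss is not approximately quadratic, and their contribution is of the same order as (1). It is therefore unclear whether (1) survives on the whole simplex, or what replaces it.

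This paper answers both questions, in four steps. First, it proves that $r^f_{k,n}\sim\rho_f(k-1)/n$ whenever $k=o(n)$, where $\rho_f$ is a scalar Poisson minimax risk. Second, it establishes (1) on the whole simplex for all power divergences of order $\alpha\ge1$. Third, it does the same for Hellinger loss and every divergence that Hellinger loss dominates with equal curvature. Fourth, it disproves (1) for $0\le\alpha\le1/20$. The positive results compare an estimator with Gamma-ratio statistics whose expectations are known exactly. This replaces an infinite Poisson series by a few explicit terms.

Section 2 fixes notation and introduces these statistics. Section 3 gives the Poisson reduction, and Section 4 evaluates the constant. Sections 5 and 6 discuss earlier work and what remains. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Basic Definitions

Call $f:(0,\infty)\to[0,\infty)$ *regular* if it is convex and $C^2$, satisfies $f(1)=f'(1)=0$ and $f''(1)=1$, and obeys

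$$
t|f'(t)|\le a\,(1+f(t))\qquad(t>0) \tag{2}
$$

for some $a>0$. The conditions at $t=1$ only normalize a divergence of positive curvature. Define

$$
\ell_f(\lambda,z)=z f(\lambda/z),\qquad D_f(p\|\hat p)=\sum_{i=1}^k\ell_f(p_i,\hat p_i),\qquad r^f_{k,n}=\inf_{\hat p}\sup_p\mathbb E D_f(p\|\hat p).
$$

The supremum is over the whole simplex. On the axes, $\ell_f$ is defined by its possibly infinite limits, with $\ell_f(0,0)=0$. It is homogeneous of degree one and convex in each argument, and it vanishes at $z=\lambda$.

The power divergences are generated by the regular functions

$$
f_\alpha(t)=\frac{t^\alpha-\alpha t+\alpha-1}{\alpha(\alpha-1)},
$$

extended by continuity to $\alpha=0,1$. We abbreviate the subscript $f_\alpha$ to $\alpha$. Thus $D_0=\mathrm{KL}(\hat p\|p)$, $D_{1/2}=2\sum_i(\sqrt{p_i}-\sqrt{\hat p_i})^2$, $D_1=\mathrm{KL}(p\|\hat p)$ and $D_2=\chi^2(p\|\hat p)/2$. Logarithms are natural.

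### 2.2 Count Rules

A *count rule* is a function $q:\{0,1,\dots\}\to[0,\infty)$. If symbol $i$ is observed $X_i$ times, the rule defines the estimator

$$
\hat p^{\,q}_i=\frac{q(X_i)}{\sum_jq(X_j)}.
$$

Its Poisson risk and the corresponding minimax value are

$$
R_f(q,\lambda)=\mathbb E_{X\sim\mathrm{Poi}(\lambda)}\,\ell_f(\lambda,q(X)),\qquad \rho_f=\inf_q\sup_{\lambda\ge0}R_f(q,\lambda).
$$

### 2.3 Gamma-Ratio Statistics

For $s>0$, let

$$
c_s(x)=\frac{\Gamma(x+1)}{\Gamma(x+1+s)},\qquad J_s(\lambda)=\frac{\mathbb E(\lambda+\xi)^{s-1}}{\Gamma(s)},
$$

where $\xi$ is a standard exponential variable. Write $(s)_j$ for the rising factorial.

**Lemma 2.1 (Exact expectations and pointwise bounds).**

(a) If $X\sim\mathrm{Bin}(n,p)$ with $p>0$, then
$$\mathbb E c_s(X)=c_s(n)\sum_{j=0}^n\frac{(s)_j}{j!}(1-p)^j\le c_s(n)\,p^{-s}.$$

(b) If $X\sim\mathrm{Poi}(\lambda)$, then $\lambda^s\,\mathbb E c_s(X)=1-e^{-\lambda}J_s(\lambda)$.

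(c) For real $x\ge0$ and $v=x+(s+1)/2$, we have $c_s(x)^{-1/s}\le v\,e^{1/(24v^2)}$. If $s\ge1$, then $c_s(x)^{-1/s}\le v$.

The identity in (a) is the Bernstein expansion of a truncated power series in Zheng [8, Section 3.2 and Appendix A.3], with $N=n+1$. Parts (b) and (c) are classical, and Appendix A.1 gives short proofs.

## 3 Reduction to One Poisson Mean

**Theorem 3.1 (The sharp constant).** Let $f$ be regular, and let $n\to\infty$ with $2\le k=k_n=o(n)$.

(i) We have $\rho_f\in[1/2,\infty]$, and the infimum defining $\rho_f$ is attained.

(ii) If $q(x)-x$ is bounded and $\sup_\lambda R_f(q,\lambda)\le\rho<\infty$, then
$$\sup_p\mathbb E D_f(p\|\hat p^{\,q})\le(\rho+o(1))\frac{k-1}{n}.$$

(iii) The minimax risk satisfies
$$\frac{n}{k-1}\,r^f_{k,n}\longrightarrow\rho_f .$$

Appendix A.2 contains the proof. The lower bound uses one heavy symbol and $k-1$ symbols of probability $\Theta(1/n)$, so a shrinking neighborhood of a vertex is as hard as the whole simplex. Formula (1) holds exactly when some count rule has Poisson risk at most $1/2$ for every $\lambda$.

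## 4 Evaluation of the Constant

### 4.1 Power Divergences of Order at Least One

**Theorem 4.1 (Optimal rules for $\alpha\ge1$).** Let $q(x)=x+\alpha/2+b_x$. For $\alpha\ge2$, take $b_x=0$ for all $x$. For $1\le\alpha<2$, take

$$
b_0=0,\qquad b_1=\tfrac{23}{72},\qquad b_x=\tfrac18\quad(x\ge2).
$$

Then $R_\alpha(q,\lambda)\le1/2$ for all $\lambda\ge0$, so $\rho_\alpha=1/2$. For $\alpha\ge2$, the following bound also holds for all $n$, $k$ and $p$:

$$
1+\alpha(\alpha-1)\,\mathbb E D_\alpha(p\|\hat p^{\,q})\le\Big(n+\frac{k\alpha}{2}\Big)^{\alpha-1}\frac{\Gamma(n+1)}{\Gamma(n+\alpha)}. \tag{3}
$$

See Appendix A.3 for the proof. At $\alpha=2$ the rule is Laplace's, and (3) is the known bound $\mathbb E\chi^2\le(k-1)/(n+1)$.

### 4.2 Hellinger Loss

No add-constant rule $q(x)=x+c$ has the required Poisson risk for Hellinger loss. The point $\lambda=0$ requires $c\le1/4$. On the other hand, Anscombe's expansions [7] give

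$$
\mathbb E(\sqrt{X+c}-\sqrt\lambda)^2=\frac14+\frac{16c^2-24c+7}{64\lambda}+o(1/\lambda),
$$

which requires $c\ge(3-\sqrt2)/4>0.39$. The following rule meets both requirements.

**Theorem 4.2 (Optimal Hellinger rule).** Define

$$
\big(\sqrt{q(0)},\dots,\sqrt{q(4)}\big)=(0.5,\ 1.31,\ 1.504,\ 1.845,\ 2.107),
$$

$$
q(x)=x+\frac25+\frac1{60(x+1)}\qquad(x\ge5).
$$

Then for every $\lambda\ge0$ and $X\sim\mathrm{Poi}(\lambda)$,

$$
\mathbb E\big(\sqrt{q(X)}-\sqrt\lambda\big)^2\le\frac14 .
$$

Consequently, $\rho_f=1/2$ for every regular $f\le f_{1/2}$.

Appendix A.4 reduces this inequality to the positivity of one polynomial of degree eight and gives an explicit certificate.

**Corollary 4.3 (Sharp risks on the whole simplex).** For $2\le k=o(n)$, the minimax risks are asymptotic to the following values.

| Loss | Minimax risk | Optimal rule |
|---|---|---|
| Squared Hellinger, $\sum_i(\sqrt{p_i}-\sqrt{\hat p_i})^2$ | $(k-1)/(4n)$ | Theorem 4.2 |
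| Jensen–Shannon | $(k-1)/(8n)$ | Theorem 4.2 |
| Le Cam, $\sum_i(p_i-\hat p_i)^2/(p_i+\hat p_i)$ | $(k-1)/(2n)$ | Theorem 4.2 |
| $D_\alpha$, fixed $\alpha\ge1$ | $(k-1)/(2n)$ | Theorem 4.1 |
| Rényi divergence of fixed order $\alpha>1$ | $\alpha(k-1)/(2n)$ | Theorem 4.1 |

Here Jensen–Shannon loss is the average of the KL divergences from $p$ and from $\hat p$ to their midpoint. The corollary is derived in Appendix A.5.

### 4.3 Failure of the Interior Formula

At $\lambda=0$, the risk of a rule is $q(0)/\alpha$. Risk at most $1/2$ therefore forces $q(0)\le\alpha/2$. For small $\alpha$, this leaves too little mass for unseen symbols of positive probability.

**Theorem 4.4 (A strict boundary penalty).** For $0\le\alpha\le1/20$,

$$
\frac12<\rho_\alpha\le\frac1{1-\alpha}.
$$

Hence (1) fails on the whole simplex for these losses, for every fixed $k\ge2$ and every growing $k=o(n)$.

Appendix A.6 proves the theorem. The range includes reverse KL loss. Its other members are bounded divergences, so the failure is not caused by infinite losses.

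## 5 Related Work

**Sharp constants in distribution learning.** Krichevskiy [1] showed that the best add-constant rule for KL loss has constant about $0.509$. Braess and Sauer [2] reached $1/2$ by giving special values to the smallest counts, a device also used here. Paninski [4] developed coordinatewise upper and Bayesian lower bounds for KL loss on growing alphabets. The closest work is Kamath et al. [3], whose general theorem assumes probabilities bounded away from zero. Its extension to Markov chains [5] keeps such an assumption. Acharya and Guţă [6] met the binary Hellinger problem, and its Poisson range, in qubit estimation. To our knowledge, the sharp Hellinger constant was unknown even for $k=2$.

**Count transformations with exact expectations.** Anscombe [7] studied square-root transformations for large Poisson means, whereas Theorem 4.2 must hold at every mean. Zheng [8] derived the identity in Lemma 2.1(a) from the Chu–Vandermonde formula to obtain unbiased gradient estimators. Here it gives the finite-sample bound (3). Lemma 2.1(c) belongs to the family of Gamma-ratio inequalities of Gautschi and Kershaw [9].

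## 6 Conclusion

For every regular $f$-divergence and every $k=o(n)$, the leading constant of distribution learning is the Poisson minimax value $\rho_f$. It equals the interior constant for the Hellinger, Jensen–Shannon and Le Cam losses and for all power divergences of order at least one. It is strictly larger for reverse KL loss. Curvature at $t=1$ therefore does not determine the minimax risk on the whole simplex.

Theorem 3.1 characterizes the constant for every order $\alpha$, but we have not computed its numerical value in the range of Theorem 4.4. We also have not decided whether it equals $1/2$ for $\alpha\in(1/20,1)\setminus\{1/2\}$.

## Appendix A: Proofs and Derivations

### A.1 Proof of Lemma 2.1

**Restatement.** The statistic $c_s$ has the Poisson expectation in (b) and obeys the bounds in (c).

**Proof.** Both sides of (b) vanish at $\lambda=0$ and have derivative $e^{-\lambda}\lambda^{s-1}/\Gamma(s)$.

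For (c), let $\psi=\Gamma'/\Gamma$. The quantity $-s^{-1}\log c_s(x)$ is the average of $\psi$ over the interval of length $s$ centered at $v+\frac12$. Since $\psi$ is concave, such centered averages decrease with the length. Length one gives $\log v$. Length zero gives

$$
\psi(v+\tfrac12)=\log v+\int_0^\infty\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)e^{-vt}\,dt\le\log v+\frac1{24v^2},
$$

where we used $u/\sinh u\ge1-u^2/6$. ∎

### A.2 Proof of Theorem 3.1

**Restatement.** The value $\rho_f\ge1/2$ is attained, Poisson risk bounds transfer to $\hat p^{\,q}$ when $q(x)-x$ is bounded, and $n\,r^f_{k,n}/(k-1)\to\rho_f$.

**Proof.** We drop the subscript $f$ from $\ell$ and $R$. Integrating (2) gives

$$
1+f(t)\le\max(t,1/t)^a. \tag{4}
$$

Clipping an estimate to an interval containing $\lambda$ never increases $\ell(\lambda,\cdot)$.

*Step 1: $\rho_f\ge1/2$.* Put a cosine-squared prior on $[\mu,(1+\eta)\mu]$ and clip $q$ to this interval. The van Trees inequality [10] bounds the Bayes squared error below by the reciprocal of the sum of the mean Fisher information and the prior's Fisher information. Here it gives

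$$
\mathbb E(q(X)-\lambda)^2\ge\Big(\frac1\mu+\frac{4\pi^2}{\eta^2\mu^2}\Big)^{-1}.
$$

On the interval, $\ell(\lambda,z)\ge(1-o_\eta(1))(z-\lambda)^2/(2\mu)$, where $o_\eta(1)\to0$ as $\eta\to0$. Let $\mu\to\infty$ and then $\eta\to0$.

*Step 2: attainment and finite priors.* Since $R(q,0)\le\liminf_{\lambda\downarrow0}R(q,\lambda)$, it suffices to consider $\lambda>0$. Set $\ell(\lambda,\infty)=\infty$. By Fatou's lemma, each $R(\cdot,\lambda)$ is lower semicontinuous on the compact space $[0,\infty]^{\mathbb N}$. The infimum defining $\rho_f$ is therefore attained, which completes (i).

Fix $\rho'<\rho_f$. The closed sets $\{q:R(q,\lambda)\le\rho'\}$ have empty intersection. Hence so do those indexed by some finite $F\subset(0,\infty)$. On $[\min F,\max F]^{\mathbb N}$ these risks are finite, continuous and convex. The minimax theorem now gives a prior $\Pi$ on $F$ with Poisson Bayes risk at least $\rho'$.

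*Step 3: the lower bound in (iii).* Draw $\lambda_1,\dots,\lambda_{k-1}$ independently from $\Pi$. Put $p_i=\lambda_i/n$ for $i<k$, and give the remaining mass to symbol $k$. This is possible for large $n$ because $k=o(n)$.

Fix $i<k$ and condition on $(\lambda_j,X_j)_{j\ne i,k}$. These variables are independent of $\lambda_i$, and they determine $m=X_i+X_k$ and $\sigma=p_i+p_k$. Given them and $\lambda_i$,

$$
X_i\sim\mathrm{Bin}\big(m,\lambda_i/(n\sigma)\big).
$$

The order of the samples carries no further information. We have $\sigma\to1$ uniformly and $\mathbb E(n-m)=O(k)$. Thus, in probability, the displayed law converges in total variation to $\mathrm{Poi}(\lambda_i)$, uniformly over $F$.

Let $z_i$ be $n\hat p_i$ clipped to $[\min F,\max F]$. The clipped loss is bounded, so $\mathbb E\ell(\lambda_i,z_i)\ge\rho'-o(1)$, uniformly in $i$ and in the estimator. Therefore

$$
D_f(p\|\hat p)\ge S:=\frac1n\sum_{i<k}\ell(\lambda_i,z_i),\qquad \mathbb ES\ge(\rho'-o(1))\frac{k-1}n. \tag{5}
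$$

Let $\rho'\uparrow\rho_f$.

*Step 4: large means.* Call $q$ *tame* if $q(x)-x$ is bounded and $\ell(1,q(x))<\infty$ for every $x$. Let $q$ be tame, and let $X$ be Poisson or binomial with mean $\lambda$. Then, uniformly over these laws as $\lambda\to\infty$,

$$
\mathbb E\ell(\lambda,q(X))\le\frac{\operatorname{Var}X}{2\lambda}+o(1). \tag{6}
$$

Indeed, on $|X-\lambda|\le\eta\lambda$ the loss is at most $(1+o_\eta(1))(q(X)-\lambda)^2/(2\lambda)$ for large $\lambda$. The complementary event has probability at most $2e^{-\eta^2\lambda/3}$. The positive values of $q$ are bounded away from zero, so (4) gives $\ell(\lambda,q(x))\le C(\lambda+x)^{a+1}$ for $\lambda\ge1$. This also holds when $q(x)=0$, since the loss is then $\lambda\ell(1,0)$. By Cauchy–Schwarz, the complementary event contributes $o(1)$. Letting $\eta\to0$ proves (6).

*Step 5: proof of (ii).* The rule in (ii) is tame, and $\rho\ge1/2$ by Step 1. Let $X\sim\mathrm{Bin}(n,t)$. The ratio of its mass at $x\le n$ to that of $\mathrm{Poi}(nt)$ is

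$$
(1-t)^ne^{nt}\prod_{j<x}\frac{1-j/n}{1-t}\le(1-t)^{-\lceil nt\rceil}.
$$

This bound is $1+o(1)$ when $nt$ is bounded. Using (6) when $nt$ is large, we obtain

$$
\mathbb E\ell(nt,q(X))\le\rho(1-t)+o(1)
$$

uniformly over $t\in[0,1]$. Summation gives

$$
\sum_i\mathbb E\ell(np_i,q(X_i))\le\rho(k-1)+o(k). \tag{7}
$$

It remains to account for normalization. We have $n\hat p^{\,q}_i=e^vq(X_i)$, where $|v|\le\delta$ for a deterministic $\delta=O(k/n)$. Taylor expansion near $t=1$ and (2) elsewhere give

$$
|f(t)-tf'(t)|\le C\big(f(t)+\sqrt{f(t)}\big).
$$

For $\varphi(v)=\ell(\lambda,e^vz)$ and $|v|\le\delta\le1$, it follows, after enlarging $C$, that

$$
|\varphi'|\le C(\varphi+\sqrt{z\varphi})\le2C\delta^{-1/2}\varphi+C\delta^{1/2}z .
$$

Gronwall's inequality yields

$$
\varphi(v)\le e^{2C\sqrt\delta}\big(\varphi(0)+C\delta^{3/2}z\big).
$$

This last bound is immediate if $\lambda=0$ or $z=0$. Apply it to every coordinate. Since $\delta^{3/2}\sum_iq(X_i)=o(k)$, inequality (7) gives (ii).

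*Step 6: the upper bound in (iii).* Assume $\rho_f<\infty$, and let $q$ attain it. By (ii), it suffices to find tame rules with maximal risk arbitrarily close to $\rho_f$.

Let $q_T(x)=q(x)$ for $x<T$ and $q_T(x)=x$ otherwise. This rule is tame, and

$$
R(q_T,\lambda)\le\rho_f+V_T(\lambda),\qquad V_T(\lambda)=\mathbb E\big[\ell(\lambda,X)\mathbf 1\{X\ge T\}\big].
$$

Fix $T_0>a$ and $\Lambda\ge1$. For $x\ge T_0$ and $\lambda\le\Lambda$, inequality (4) bounds the $x$th term of this series by $2x^{a+1}\Lambda^{x+a}/x!$. Hence $V_T\to0$ uniformly on bounded intervals. Together with (6), this bound also gives $M:=\sup_\lambda V_{T_0}(\lambda)<\infty$.

Fix $\varepsilon>0$ and put $\Lambda_1=1$. Given $\Lambda_j$, choose $T_j\ge T_0$ with $V_{T_j}\le\varepsilon$ on $[0,\Lambda_j]$. Then use (6) to choose $\Lambda_{j+1}>\Lambda_j$ with $R(q_{T_j},\cdot)\le\frac12+\varepsilon$ on $[\Lambda_{j+1},\infty)$.

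At any $\lambda$, at most one of the rules $q_{T_j}$ has risk above $\rho_f+\varepsilon$, and none has risk above $\rho_f+M$. By convexity, the average of the first $N$ rules is tame and has maximal risk at most $\rho_f+\varepsilon+M/N$. ∎

### A.3 Proof of Theorem 4.1

**Restatement.** The rule $q(x)=x+\alpha/2+b_x$ has Poisson risk at most $1/2$ for $\alpha\ge1$, and it satisfies (3) for $\alpha\ge2$.

**Proof.** The case $\alpha=1$ follows from $\alpha\downarrow1$ by Fatou's lemma. So let $\gamma=\alpha-1>0$. By the definition of the loss,

$$
\alpha\gamma\big(R_\alpha(q,\lambda)-\tfrac12\big)=\lambda^\alpha\,\mathbb E q(X)^{-\gamma}-\lambda+\gamma\,\mathbb E b_X. \tag{8}
$$

If $\alpha\ge2$, Lemma 2.1(c) gives $q(x)^{-\gamma}\le c_\gamma(x)$. Part (b) then shows that (8) is nonpositive. Part (a) gives

$$
\mathbb E\sum_ip_i^\alpha(\hat p_i^{\,q})^{-\gamma}\le(n+k\alpha/2)^\gamma c_\gamma(n)\sum_ip_i,
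$$

which is (3).

Now let $1<\alpha<2$. We first show that

$$
q(x)^{-\gamma}\le c_\gamma(x)-\gamma b_xc_\alpha(x)\quad(x\ge1),\qquad q(0)^{-\gamma}\le c_\gamma(0)+\frac\gamma6c_\alpha(0). \tag{9}
$$

Put $v=x+\alpha/2$, and note that $c_\alpha(x)=c_\gamma(x)/(x+\alpha)$. Since $b_x\le1/2$,

$$
-\frac1\gamma\log\Big(1-\frac{\gamma b_x}{x+\alpha}\Big)\le\frac{b_x}{x+\alpha-\gamma b_x}\le\frac{b_x}{v+1/2},\qquad \log\frac{q(x)}v\ge\frac{b_x}{v+b_x/2}.
$$

By Lemma 2.1(c), the first claim in (9) therefore follows from

$$
12b_x(1-b_x)\ge\Big(1+\frac{b_x}{2v}\Big)\Big(1+\frac1{2v}\Big).
$$

For $x=1$, the left side exceeds $2$ and the right side is below $1.5$. For $x\ge2$, the left side is $21/16$ and the right side is at most $1.23$. At $x=0$, the same lemma gives

$$
\frac{q(0)^{-\gamma}}{c_\gamma(0)}\le e^{\gamma/(6\alpha^2)}\le1+\frac{\gamma}{6\alpha^2-\gamma}\le1+\frac\gamma{6\alpha}.
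$$

This proves (9).

Insert (9) into (8) and apply Lemma 2.1(b) with $s=\gamma$ and $s=\alpha$. Since $b_1-\frac18=\frac7{36}$ and $\frac16+\frac18=\frac7{24}$, we get

$$
\alpha\gamma e^\lambda\big(R_\alpha-\tfrac12\big)\le-\lambda J_\gamma+\frac\gamma8(J_\alpha-1)+\gamma\left[\frac{7\lambda}{36}+\frac{7\lambda^\alpha}{24\,\Gamma(\alpha+1)}-\frac{7\lambda^{\alpha+1}}{36\,\Gamma(\alpha+2)}\right].
$$

The inequality $(\lambda+\xi)^\gamma-\xi^\gamma\le\lambda(\lambda+\xi)^{\gamma-1}$ gives $\gamma(J_\alpha-1)\le\lambda J_\gamma$. Jensen's inequality gives $J_\gamma\ge(\lambda+1)^{\gamma-1}/\Gamma(\gamma)$. Also $\Gamma(\alpha+1)\le\alpha$. The right side above is therefore at most

$$
\frac{7\gamma\lambda}{72\,\Gamma(\alpha+1)}\Big[A\lambda^\gamma+2\alpha-9\alpha(\lambda+1)^{\gamma-1}\Big],\qquad A=3-\frac{2\lambda}{\alpha+1}. \tag{10}
$$

For every $\alpha\ge1$, AM–GM gives $\frac{9\alpha}{\lambda+1}+\frac{2(\lambda+1)}{\alpha+1}\ge6$, and hence

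$$
A+2\le\frac{9\alpha}{\lambda+1}. \tag{11}
$$

Suppose $\lambda\ge2$. Put $z=(\lambda+1)^\gamma$ if $A\ge0$. Otherwise $\lambda>3$, and we put $z=\lambda^\gamma$. In both cases $\alpha\le3^\gamma\le z\le(\lambda+1)^\gamma$ and $A\lambda^\gamma+2\alpha\le(A+2)z$. By (11), expression (10) is nonpositive.

Suppose $\lambda\le2$. Then $A>0$, so $A\lambda^\gamma+2\alpha\le(A+2\alpha)(\lambda+1)^\gamma$. The quantity $\frac{9\alpha}{\lambda+1}-A-2\alpha$ is nonnegative at $\alpha=1$ by (11). Its derivative in $\alpha$ is

$$
\frac9{\lambda+1}-2-\frac{2\lambda}{(\alpha+1)^2}\ge0.
$$

So (10) is again nonpositive. ∎

### A.4 Proof of Theorem 4.2

**Restatement.** With $g=\sqrt q$, for every $\theta\ge0$,

$$
\Phi(\theta):=\sum_{x\ge0}\frac{\theta^{2x}}{x!}\Big[(g(x)-\theta)^2-\frac14\Big]\le0.
$$

**Proof.**

*Step 1: an exactly summable comparison.* For all $x\ge0$, set

$$
\bar q(x)=x+\frac25+\frac1{60(x+1)},\qquad h(x)=c_{1/2}(x)\Big(x+\frac{23}{40}+\frac1{60(2x+3)}\Big).
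$$

Let $\kappa=2/\sqrt\pi$ and

$$
y(\theta)=J_{1/2}(\theta^2)=e^{\theta^2}\operatorname{erfc}\theta=\kappa\int_0^\infty e^{-t^2-2\theta t}\,dt .
$$

Then $y(0)=1$, $y'=2\theta y-\kappa$, and $(-1)^jy^{(j)}\ge0$ for all $j$. Lemma 2.1(b) gives

$$
U(\theta):=\sum_{x\ge0}\frac{\theta^{2x+1}}{\Gamma(x+3/2)}=e^{\theta^2}-y(\theta).
$$

Since

$$
\frac{2h(x)}{x!}=\frac2{\Gamma(x+1/2)}+\frac{0.15}{\Gamma(x+3/2)}+\frac1{60\,\Gamma(x+5/2)},
$$

we have

$$
\sum_x\frac{2h(x)\theta^{2x+1}}{x!}=(2\theta^2+0.15)U+\kappa\theta+\frac{U-\kappa\theta}{60\theta^2}.
$$

Directly,

$$
\sum_x\frac{\theta^{2x}}{x!}\Big(\bar q(x)+\theta^2-\frac14\Big)=(2\theta^2+0.15)e^{\theta^2}+\frac{e^{\theta^2}-1}{60\theta^2}.
$$

The terms $e^{\theta^2}$ cancel on subtraction, leaving

$$
\Phi(\theta)=G(\theta)+\sum_{x\ge0}\frac{\theta^{2x}}{x!}\Big[q(x)-\bar q(x)+2\theta\big(h(x)-g(x)\big)\Big], \tag{12}
$$

where

$$
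G=(2\theta^2+0.15)y-\kappa\theta+\frac W{60},\qquad W=\frac{y-1+\kappa\theta}{\theta^2}=\int_0^1(1-s)y''(s\theta)\,ds .
$$

*Step 2: the terms with $x\ge5$ are nonpositive.* For these terms $q=\bar q$, so it suffices to prove $h(x)^2\le\bar q(x)$. We use the classical Wallis-ratio bound

$$
m(x):=\frac{\Gamma(x+1)^2}{\Gamma(x+1/2)^2}\le u(x):=x+\frac14+\frac1{32x+8}.
$$

To verify it, put $v=4x+3$ and observe that

$$
\frac{u(x+1)/m(x+1)}{u(x)/m(x)}=\frac{2v^5-13v^3+29v-18}{2v^5-13v^3+29v+18}<1,
$$

while $u(x)/m(x)\to1$.

Let $w=2x+1\ge11$ and $b=0.15+\frac1{30(w+2)}\in[0.15,0.153]$. Then $h(x)^2=m(x)(1+b/w)^2$. After expansion and multiplication by $16w$, the inequality $u(x)(1+b/w)^2\le\bar q(x)$ becomes

$$
\frac{(1+b/w)^2}{1-1/(2w)}\le8b(1-b)+\frac{4b^2}w+\frac{8w}{15(w+1)(w+2)}. \tag{13}
$$

The left side is at most $(1+0.309/w)(1+0.524/w)\le1+0.85/w$. The three terms on the right are at least $1.02+0.15/w$, $0.09/w$ and $0.41/w$, respectively. Since $0.02\ge0.2/w$, inequality (13) holds.

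*Step 3: a quartic upper bound for $G$.* We claim that $G^{(5)}\le0$ on $[0,3.5]$. The differential equation for $y$ gives

$$
G=\tfrac12y''-0.85\,y+W/60,
$$

and the integral for $W$ gives $W^{(5)}\le0$. With $I_j=\int_0^\infty t^je^{-t^2-2\theta t}dt$, it follows that

$$
G^{(5)}\le-32\kappa\,(2I_7-0.85I_5).
$$

Integration by parts gives $I_7+\theta I_6=3I_5$. By Cauchy–Schwarz, $r=\sqrt{I_7/I_5}$ satisfies $r^2+\theta r\ge3$. For $\theta\le3.5$ this forces $r>0.7$, which proves the claim.

Let $H$ be the quartic that matches $G$ at $0$ and matches both $G$ and $G'$ at $1.2$ and $2$. For $\theta\in[0,3.5]$, the Hermite remainder formula gives

$$
G(\theta)-H(\theta)=\frac{G^{(5)}(\zeta)}{120}\,\theta(\theta-1.2)^2(\theta-2)^2\le0
$$

for some $\zeta\in[0,3.5]$.

Computing $H$ needs only two values of $y$. To within $10^{-9}$, they are

$$
y(1.2)=0.378537417,\qquad y(2)=0.255395676 .
$$

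We have $G(0)=1/6$. Using $y'=2\theta y-\kappa$ and $W'=2(y-W)/\theta$, we obtain the following values.

| $\theta$ | $G(\theta)$ | $G'(\theta)$ |
|---|---|---|
| $1.2$ | $-0.19860755$ | $0.01871878$ |
| $2$ | $-0.16898293$ | $0.04235103$ |

The coefficients of $\theta,\dots,\theta^4$ in $H$ are $-0.953053$, $0.885913$, $-0.349536$ and $0.051443$, each to within $10^{-6}$. Rounding each upward by more than this error gives

$$
G(\theta)\le\frac16+\theta\big(-0.95305+0.88592\,\theta-0.34953\,\theta^2+0.05145\,\theta^3\big) \tag{14}
$$

on $[0,3.5]$.

Inequality (14) also holds for $\theta\ge3.5$. The cubic in parentheses is positive at $3.5$, and it is increasing because its derivative has negative discriminant. Meanwhile $G=\theta y'+0.15y+W/60\le1/6$, because $y'\le0$, $y\le1$ and $W\le1$.

*Step 4: the first five terms.* To within $10^{-7}$,

$$
\big(h(0),\dots,h(4)\big)=(0.6550868,\ 1.1873056,\ 1.5510736,\ 1.8450492,\ 2.0984053).
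$$

Rounding coefficients upward, the terms with $x\le4$ in (12) sum to at most

$$
\begin{aligned}
-\frac16+10^{-5}\big(&31018\,\theta+30777\,\theta^2-24538\,\theta^3-7176\,\theta^4+4708\,\theta^5\\
&-2\theta^6+2\theta^7+151\,\theta^8-71\,\theta^9\big).
\end{aligned}
$$

Adding (14) gives $\Phi(\theta)\le-10^{-5}\,\theta P(\theta)$, where

$$
\begin{aligned}
P(\theta)={}&71\theta^8-151\theta^7-2\theta^6+2\theta^5-4708\theta^4\\
&+2031\theta^3+59491\theta^2-119369\theta+64287 .
\end{aligned}
$$

*Step 5: positivity of $P$.* The following identity is exact:

$$
\begin{aligned}
P(\theta)={}&(\theta^2-3.665\,\theta+3)^2\big(71\theta^4+369.43\,\theta^3+1326.23\,\theta^2+4105.7\,\theta+7099\big)\\
&+122\,\theta(\theta-1)^2+\big(133\theta^2-336\theta+396\big)\\
&+0.003925\,\theta^6+0.00901825\,\theta^5+0.94693825\,\theta^4\\
&+0.7115175\,\theta^3+0.907725\,\theta^2+0.71\,\theta .
\end{aligned}
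$$

The quadratic $133\theta^2-336\theta+396$ has negative discriminant, and every other summand is nonnegative for $\theta\ge0$. Hence $\Phi\le0$.

Finally, $\ell_{1/2}(\lambda,z)=2(\sqrt\lambda-\sqrt z)^2$. Thus $R_f(q,\lambda)\le1/2$ whenever $f\le f_{1/2}$, and Theorem 3.1(i) gives $\rho_f=1/2$. ∎

### A.5 Proof of Corollary 4.3

**Restatement.** The five risks in the table are asymptotically exact and are attained by the listed rules.

**Proof.** The Hellinger and $D_\alpha$ rows follow from Theorems 3.1, 4.1 and 4.2.

Le Cam loss has the regular generator $(t-1)^2/(t+1)\le f_{1/2}(t)$. Four times Jensen–Shannon loss has a regular generator with

$$
f''(t)=\frac2{t(1+t)}\le t^{-3/2}=f_{1/2}''(t),
$$

so again $f\le f_{1/2}$. Theorem 4.2 covers both losses.

The Rényi divergence equals $\frac1{\alpha-1}\log\big(1+\alpha(\alpha-1)D_\alpha\big)$, which is at most $\alpha D_\alpha$. For the lower bound, the variable $S$ in (5) is deterministically $O(k/n)=o(1)$. The Rényi divergence is therefore at least $(\alpha-o(1))S$. ∎

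### A.6 Proof of Theorem 4.4

**Restatement.** If $0\le\alpha\le1/20$, then $1/2<\rho_\alpha\le1/(1-\alpha)$.

**Proof.** Expressions at $\alpha=0$ are read as limits. For $\lambda>0$,

$$
(1-\alpha)\ell_\alpha(\lambda,z)\le\ell_0(\lambda,z)\le(z-\lambda)^2/\lambda,
$$

so $q(x)=x$ proves the upper bound.

Suppose that $\rho_\alpha=1/2$, and let $q$ attain it. The risk at zero forces $q(0)\le\alpha/2$. Draw $\lambda$ from the Gamma law with shape $3/4$ and small rate $\varepsilon>0$. The marginal probabilities of $X$ satisfy

$$
\pi_0=\Big(\frac\varepsilon{1+\varepsilon}\Big)^{3/4},\qquad \pi_x\le\pi_0\frac{(3/4)_x}{x!}.
$$

Given $X=x$, the variable $Z=(1+\varepsilon)\lambda$ is Gamma with shape $x+3/4$ and rate one. By homogeneity, the average risk $\bar R\le1/2$ obeys

$$
(1+\varepsilon)\bar R=\sum_x\pi_xL_x,\qquad L_x=\mathbb E\big[\ell_\alpha\big(Z,(1+\varepsilon)q(x)\big)\,\big|\,X=x\big].
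$$

For $x\ge1$, the minimizer of $z\mapsto\mathbb E[\ell_\alpha(Z,z)\mid X=x]$ is $M=c_\alpha(x-\frac14)^{-1/\alpha}$. The minimum is $(x+\frac34-M)/(1-\alpha)$. With $v=x+\frac14+\frac\alpha2$, Lemma 2.1(c) gives

$$
M\le v+\frac v{24v^2-1}\le v+\frac1{24x}.
$$

Hence

$$
L_x\ge\frac12-\frac1{24x(1-\alpha)}\qquad(x\ge1).
$$

For $x=0$, Jensen's inequality and $q(0)\le\alpha/2$ give

$$
L_0\ge\ell_\alpha\Big(\frac34,\frac{(1+\varepsilon)\alpha}2\Big)\ \xrightarrow[\varepsilon\to0]{}\ \frac12+\frac{\frac34-\frac12\big(\frac3{2\alpha}\big)^\alpha}{1-\alpha}.
$$

On the stated range, $(3/(2\alpha))^\alpha\le30^{1/20}<1.186$. Thus $L_0\ge\frac12+\frac{0.157}{1-\alpha}$ for small $\varepsilon$. Moreover,

$$
\sum_{x\ge1}\frac{(3/4)_x}{x!\,x}=\int_0^1\frac{(1-t)^{-3/4}-1}{t}\,dt=\psi(1)-\psi(\tfrac14)=\frac\pi2+3\log2<24\cdot0.153 .
$$

Combining these bounds gives

$$
\frac{1+\varepsilon}2\ge\frac12+0.004\Big(\frac\varepsilon{1+\varepsilon}\Big)^{3/4},
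$$

which is false for sufficiently small $\varepsilon$. Therefore $\rho_\alpha>1/2$. ∎
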